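# CLOSING THE MIRROR GAP WITH TWO CANDIDATES PER STEP: A CUBE-ROOT LAW FOR GATED DISCRETE DIFFUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A discrete diffusion sampler can be corrected without changing its denoiser: draw several candidates for the next state and let a classifier choose one. We ask how many candidates this takes when the goal is to close the **Mirror Gap**, the discrepancy between the distributions of training and inference states. For weakly dependent sequences of length $L$, under masked or uniform noise, the answer with ideal classifiers is $L^{1/3}$, up to logarithmic factors. Two candidates per step suffice, ranked by a score that sees only the candidate state. This closes the gap at every step, with polylogarithmic dependence on the accuracy and none on the vocabulary size. In the worst case, no search over the same proposals does better, even if only its final output must be correct. With a small denoiser error $\delta$, the law becomes $L^{1/3}+\delta^2L$. Three natural alternatives need at least about $\sqrt L$ candidates: taking more steps, correcting the transitions, and, at high accuracy, retrying until a state passes a test.

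Table 1: **Total number of candidates**, in the worst case over weakly dependent data, with an exact denoiser. Errors are in total variation. The third row is proved for masked noise, the others for both noises.

| Sampler | What must match | Error | Candidates |
|---|---|---|---|
| No selection | final state | $1/2$ | $\Omega(L^{1/2})$ |
| Any search | whole path | $1/2$ | $\Omega(L^{1/2})$ |
| Pass/fail gate | every state marginal | $1/L$ | $\Omega(L^{1/2}/\log L)$ |
| Any search | final state | $1/2$ | $\Omega(L^{1/3})$ |
| **Ranking gate, two per step** | **every state marginal** | $1/\mathrm{poly}(L)$ | $\widetilde O(L^{1/3})$ |

## 1 INTRODUCTION

Discrete diffusion models gain speed by updating many tokens independently in one step (Austin et al., 2021; Sahoo et al., 2024). Each such step ignores some dependence, so the sampler drifts away from the states it was trained on. Anonymous (2026) call this drift the **Mirror Gap**, and show that the stepwise errors used in standard analyses do not determine it. They also propose **MirrorGate**, which redraws a transition when a classifier flags the new state, and keeps the best candidate if all are flagged. In their experiments, compute spent on redrawing helps more than compute spent on additional steps.

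The usual justification for redrawing is rejection sampling, which aims to recover the true reverse transition (Na et al., 2024). MirrorGate has less information, since its classifier cannot see which tokens were just changed. It also has an easier goal, since many transitions produce the same state distributions. This raises our question:

> *How many candidates does a gate need to close the Mirror Gap? Is it cheaper to repair the states than to repair the path?*

We show that it is polynomially cheaper (Table 1). For weakly dependent data, a gate that ranks two candidates per step closes the gap in $\widetilde O(L^{1/3})$ steps, and this exponent is optimal. Repairing the path requires $\Omega(L^{1/2})$ candidates. The score can be built by repeatedly fitting classifiers that separate forward states from the sampler's own states. The two components of MirrorGate turn out to differ in power: comparing candidates attains the cube root, while thresholding them cannot do so at high accuracy.

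Our classifiers are unrestricted. The results determine how many proposals selection needs, and leave open the cost of learning and evaluating the score.

## 2 DISCRETE DIFFUSION WITH SELECTION

### 2.1 Forward and Reverse States

Let $q$ be a distribution on $\mathcal V^L$, with $\mathcal V$ finite. The noise law $\pi$ is either a point mass on `[mask]` or uniform on $\mathcal V$. At **retention** $\alpha\in[0,1]$, each token passes independently through

$$K_\alpha(u\mid x)=\alpha\mathbf 1\{u=x\}+(1-\alpha)\pi(u).$$

We index states by retention and write $Q_\alpha$ for the **forward state distribution**. Thus $Q_0$ is pure noise and $Q_1=q$. Corruption from retention $b$ to $a<b$ applies $K_{a/b}$.

Sampling follows a fixed grid $0=\alpha_0<\dots<\alpha_T=1$. Consider a step from a parent $y$ at retention $a$ to a child $z$ at retention $b$. The **exact denoiser** $m_i(x\mid y)$ is the posterior of the $i$th clean token. The ancestral sampler proposes from

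$$p(z\mid y)=\prod_{i=1}^Lp_i(z_i\mid y),\qquad p_i(v\mid y)=\sum_xG(v\mid y_i,x)\,m_i(x\mid y), \tag{1}$$

where $G(v\mid u,x)=K_b(v\mid x)K_{a/b}(u\mid v)/K_a(u\mid x)$. Sums omit any $x$ with $K_a(u\mid x)=0$.

A denoiser $\widehat m$ is **$\delta$-accurate** if $e^{-\delta}m_i\le\widehat m_i\le e^\delta m_i$ everywhere. Using it in eq. (1) gives the proposal $\widehat p$.

For a sampler with state distributions $P_\alpha$, we measure the Mirror Gap by $\mathrm{TV}(Q_\alpha,P_\alpha)$. This is the discriminative gap of Anonymous (2026) for a Bayes-optimal classifier. Bold symbols $\mathbf Q,\mathbf P$ denote laws of whole paths. We reserve $U_\alpha$ and $\mathbf U$ for the sampler without selection.

### 2.2 Gates and Search

A **search sampler** grows a tree. Each call picks a non-final node and draws a fresh child from $\widehat p$. A call at the root draws a prior state together with its child. The sampler may use any information about $q$ and the tree, and eventually returns one final node with its ancestry. Its **cost** $N\ge T$ is the expected number of calls. This model includes MirrorGate, beam search, particle resampling and backtracking.

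Two special cases use only a function of the candidate state at each step:

- A **ranking gate** draws two children $z^1,z^2$ and keeps $z^k$ with probability proportional to $e^{-s(z^k)}$. This is a softened form of MirrorGate's fallback.
- A **pass/fail gate** accepts a child with probability $g(z)$, and redraws from the same parent until one is accepted. This covers MirrorGate without its cap.

### 2.3 Weak Dependence

Conditioning on a noisy state reweights each coordinate separately. Given nonzero functions $\lambda_l\ge0$, define the **tilt** $q^\lambda(x)\propto q(x)\prod_l\lambda_l(x_l)$.

**Definition 1.** A full-support $q$ is **$B$-local** if there is a symmetric nonnegative matrix $J$, with row sums at most $B$, satisfying the following condition. For every tilt and all $i\ne j$, replacing $\lambda_j$ changes each probability $q^\lambda(x_i=v)$ by a factor of at most $e^{J_{ij}}$.

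Appendix C verifies this, with $B$ independent of $L$, for Markov and hidden Markov chains with a fixed positive transition matrix. These include the full-support Potts chains studied by Anonymous (2026). It also holds for high-temperature pairwise models on arbitrary graphs.

## 3 CLOSING THE MIRROR GAP

A heuristic count suggests the exponent. Suppose a step changes a fraction $\theta$ of the tokens. About $\theta^2L$ dependent pairs then change together and are drawn incorrectly. Repairing the transition at constant cost requires $\theta^2L\lesssim1$.

The state, however, does not record which tokens changed together. A shortage of correlation in those pairs can be offset by a slight surplus among all $\theta L$ changed tokens. Choosing between two candidates can shift a sum over these tokens by about $\sqrt{\theta L}$. This is enough when $\theta^2L\lesssim\sqrt{\theta L}$, that is, when $\theta\lesssim L^{-1/3}$.

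This count concerns one statistic. Our main result is that a single binary choice corrects all statistics at once.

**Theorem 1 (informal).** *For $B$-local data and a $\delta$-accurate denoiser with small $\delta$, a ranking gate keeps the Mirror Gap below $\varepsilon$ at every step, at cost $(L^{1/3}+\delta^2L)\,\mathrm{polylog}(L/\varepsilon)$.*

*Proof sketch.* We expose a parallel step one coordinate at a time. Given the partly updated state, each earlier coordinate has changed with probability $O(\theta)$. The stale prediction at the next coordinate is therefore wrong by only $O(\theta)$ on average over parents. We cancel this average error by reweighting with a martingale. Its variance is $O(L\theta^3)$, so the weight stays near one and two candidates can realize it. Finally, boosting replaces this parent-dependent rule by a score on states. See App. A for the formal statement and proof. □

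## 4 THE LIMITS OF SELECTION

### 4.1 From the Ungated Gap to the Cost of Search

A search with $n$ calls can raise the probability of an outcome by a factor of at most $\binom nT$. The Mirror Gap of the *ungated* sampler, measured in Rényi divergence, therefore bounds the cost of every correction from below.

**Theorem 2 (informal).** *In the worst case over $B$-local data and $\delta$-accurate denoisers, every search sampler needs cost $\Omega(L^{1/3}+\delta^2L)$ to match the final distribution. Matching the path needs cost $\Omega(L^{1/2})$. So does matching the final distribution without selection.*

*Proof sketch.* For independent pairs of correlated bits, the ungated divergence on any grid is $\Omega(L/T^2)$ at the endpoint and $\Omega(L/T)$ on paths. Up to a constant, the cost exceeds both $T$ and the relevant divergence. A biased denoiser gives the term $\delta^2L$. See App. B.1. □

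An optimal gate must therefore follow the wrong path law. On these pairs, the sampler of Theorem 1 has Mirror Gap at most $1/L$ at every step, while its pathwise KL is $\widetilde\Omega(L^{2/3})$.

### 4.2 Ranking versus Thresholding

**Theorem 3 (informal).** *On the same data under masked noise, a pass/fail gate that keeps the Mirror Gap below $1/L$ needs cost $\Omega(\sqrt L/\log L)$.*

*Proof sketch.* A correct step of length $h$ must differ from its proposal by $\Omega(Lh^3)$ in KL. A pass/fail gate applies the same test after every parent. This bounds its KL by about $\log L$ times the change it makes to the state marginal, which is $O(\sqrt Lh^2)$. See App. B.2. □

## 5 RELATED WORK

**Error bounds for parallel sampling.** Li & Cai (2025) and Lavenant & Zanella (2025) bound the error conditioned on the reveal schedule. Sheriff (2026) shows that making this error small takes $\Omega(L)$ random-order steps on a two-state chain. Anonymous (2026) observe numerically that the marginal error on Potts chains decays roughly quadratically with full support and linearly without it. Their experiment motivated our lower-bound examples. They give no guarantee for MirrorGate.

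**Correction by rejection.** Na et al. (2024) and Chen et al. (2026) use rejection to recover the true transitions of continuous diffusions. For tokens, the best rate we know for correcting random-order product proposals is $\widetilde O(\sqrt L)$ rounds (Anari et al., 2025), improving on Anari et al. (2024). That algorithm handles every distribution and needs no classifier, so its assumptions are weaker than ours. It reproduces the true conditional law of each block. In our model, Theorem 2 shows that this goal forces a square root even on weakly dependent data, and Theorem 1 goes below it. The $\widetilde\Omega(L^{1/3})$ bound of Anari et al. (2024) concerns queries to an unknown distribution and does not imply ours. When the dependence geometry is known, choosing the reveal positions can give logarithmically many steps (Bansal et al., 2026; Sheriff, 2026). Such samplers change the proposal and lie outside our model.

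**Techniques.** Matching marginals by averaging a drift given the current state is the idea of Gyöngy (1986). Realizing selection frequencies through rankings is familiar from reduced-form auctions (Border, 1991), and our constructive version uses a boosting potential (Freund & Schapire, 1997). The counting bound extends the standard likelihood-ratio bound for best-of-$n$ sampling. A cube root also governs the Metropolis-adjusted Langevin algorithm on smooth product targets (Roberts & Rosenthal, 1998).

## 6 DISCUSSION

The distinction between states and paths changes the cost of correcting a sampler, from at least $L^{1/2}$ to about $L^{1/3}$. The proofs suggest two changes to practical gates: compare siblings at every step, and refit the classifier on the gated sampler's own states.

The upper bound has real restrictions. It assumes pointwise denoiser accuracy, its constants grow exponentially with $B$, and we do not claim that natural text is $B$-local. Some assumption on the data is necessary, since hard constraints bring back the square root (Theorem 2, part 4). The main open question is whether a small family of classifiers, such as probes on hidden states, can attain the same exponent.

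## REFERENCES

N. Anari, R. Gao, and A. Rubinstein. Parallel sampling via counting. arXiv:2408.09442, 2024.

N. Anari, C. Baronio, CJ Chen, A. Haqi, F. Koehler, A. Li, and T.-D. Vuong. Parallel sampling via autospeculation. arXiv:2511.07869, 2025.

Anonymous. Measuring and reducing the train–inference mismatch in discrete diffusion models. Under review at ICLR 2027, 2026.

J. Austin, D. Johnson, J. Ho, D. Tarlow, and R. van den Berg. Structured denoising diffusion models in discrete state-spaces. *NeurIPS*, 2021.

V. Bansal, C. Cho, S. Kumar, S. Sanghavi, and P. Sarkar. Walk fast but be careful: Understanding parallel sampling in masked diffusion. arXiv:2606.22976, 2026.

K. Border. Implementation of reduced form auctions: A geometric approach. *Econometrica*, 1991.

F. Chen, S. Chewi, C. Daskalakis, and A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.

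R. Dobrushin. Prescribing a system of random variables by conditional distributions. *Theory of Probability and Its Applications*, 1970.

D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.

Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 1997.

I. Gyöngy. Mimicking the one-dimensional marginal distributions of processes having an Itô differential. *Probability Theory and Related Fields*, 1986.

H. Lavenant and G. Zanella. Error bounds and optimal schedules for masked diffusions with factorized approximations. arXiv:2510.25544, 2025.

G. Li and C. Cai. Breaking AR's sampling bottleneck: Provable acceleration via diffusion language models. *NeurIPS*, 2025.

B. Na, Y. Kim, M. Park, D. Shin, W. Kang, and I.-C. Moon. Diffusion rejection sampling. *ICML*, 2024.

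G. Roberts and J. Rosenthal. Optimal scaling of discrete approximations to Langevin diffusions. *Journal of the Royal Statistical Society B*, 1998.

S. Sahoo et al. Simple and effective masked diffusion language models. *NeurIPS*, 2024.

F. Sheriff. End-to-end guarantees for masked diffusion models under conditional mixing. arXiv:2610.39444, 2026.

## A THE CUBE-ROOT UPPER BOUND

**Theorem 1 (Formal statement).** *For every $B$ there are $\gamma,C>0$ with the following property. Let $0<\varepsilon<1$ and $\Lambda=\log(8L/\varepsilon)$. Let $q$ be $B$-local, and let the denoiser be $\delta$-accurate with $\delta\le\gamma/\Lambda$. Under either noise, there are a grid with*

$$T\le C\big(L^{1/3}\Lambda^{4/3}+\Lambda^2+\delta^2L\Lambda^2\big)$$

*and a ranking gate of cost $2T$ such that $\mathrm{TV}(Q_{\alpha_k},P_{\alpha_k})\le\varepsilon$ for all $k$. The grid depends only on $B,L,\varepsilon,\delta$. Each step's score is a multiple of a sum of at most $6T^2/\varepsilon^2$ binary classifiers of the state.*

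### A.1 Correcting One Step

**Proof notation.** Constants $c,C>0$ depend only on $B$ and may change between lines. Fix a step $0<a<b<1$ and put

$$\theta=\log\frac{b(1-a)}{a(1-b)},\qquad \kappa=\theta+\delta+L\theta^3+L\theta\delta^2.$$

Assume $\kappa\le1/2$. Let $R(y,z)=Q_a(y)p(z\mid y)$ and $\widehat R(y,z)=Q_a(y)\widehat p(z\mid y)$. Expectations are under $R$.

Define the hybrid state $w^i=(z_1,\dots,z_i,y_{i+1},\dots,y_L)$ and the filtration $\mathcal F_i=\sigma(y,z_1,\dots,z_i)$. Let $Q^i$ be the law of data corrupted at retention $b$ in the first $i$ coordinates and $a$ in the rest. Thus $Q^0=Q_a$ and $Q^L=Q_b$.

Let $\mu_i(x\mid w)$ be the posterior of the $i$th clean token when $w$ is observed under $Q^{i-1}$. Redrawing coordinate $i$ from

$$\Gamma_i(v\mid w)=\sum_xG(v\mid w_i,x)\,\mu_i(x\mid w)$$

maps $Q^{i-1}$ to $Q^i$, by Bayes' rule.

We use two tools. First, $G(u\mid u,x)\ge\frac{1-b}{1-a}\cdot\frac ab=e^{-\theta}$. Under $p_i$ or $\widehat p_i$, a token therefore moves with probability $r\le\theta$. If a centered function $\zeta$ of that token is bounded by $M$, its magnitude at the unmoved token is at most $Mr/(1-r)$. Hence

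$$\mathrm{Var}(\zeta)\le M^2r/(1-r)\le2\theta M^2. \tag{2}$$

Second, we use the inequality of Freedman (1975). Martingale differences bounded by $M$, whose conditional variances sum to at most $\sigma^2$, satisfy

$$\Pr\Big(\Big|\sum_i\xi_i\Big|\ge u\Big)\le2\exp\Big(-\frac{u^2}{2\sigma^2+2Mu/3}\Big). \tag{3}$$

**Claim A.1 (The state hides which tokens moved).** *For $j\le i$, we have $R(y_j\ne z_j\mid w^i)\le e^B(e^\theta-1)$.*

*Proof.* Condition further on $y_{-j}$, the parent with coordinate $j$ omitted. The probability of $y_j=u$ is then proportional to

$$Q_a(y)\,p_j(z_j\mid y)\prod_{l\le i,\ l\ne j}p_l(z_l\mid y).$$

Since $p_j$ is an exact one-token conditional, the first two factors give the probability of $(y,z_j)$ under the forward process. That process generates $y_j$ from $z_j$ alone. As a function of $u$, these factors are thus proportional to $K_{a/b}(u\mid z_j)$.

By Definition 1 and eq. (1), the remaining product varies with $u$ by a factor of at most $\prod_le^{J_{lj}}\le e^B$. Since $K_{a/b}(z_j\mid z_j)\ge a/b$, the odds of $y_j\ne z_j$ are at most $e^B(b/a-1)\le e^B(e^\theta-1)$. □

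**Claim A.2 (Stale predictions are accurate on average).** *Write $m=m_i(x\mid y)$ and $\mu=\mu_i(x\mid w^{i-1})$. Then $e^{-B}\mu\le m\le e^B\mu$, and*

$$\mathbb E\big[\,|m-\mu|\ \big|\ w^{i-1}\big]\le C\theta\mu.$$

*Proof.* Both numbers are marginals of tilts of $q$. The tilts differ only at $j<i$, where they use $K_a(y_j\mid\cdot)$ and $K_b(z_j\mid\cdot)$ respectively. Replace these factors one at a time. Each replacement changes the marginal by a factor of at most $e^{J_{ij}}$, which proves the first assertion.

If $y_j=z_j$, the replacement multiplies $\lambda_j$ by a function with values in $[\frac{1-b}{1-a},\frac ba]$. The law of the $j$th clean token then moves by at most $1-e^{-\theta}\le\theta$ in total variation. The marginal at $i$ is an average, under that law, of fixed numbers within a factor $e^{J_{ij}}$ of each other. It therefore changes by a factor of at most $1+\theta(e^{J_{ij}}-1)$. For $\mu>0$, we obtain

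$$|\log(m/\mu)|\le D:=\sum_{j<i}J_{ij}\mathbf 1\{y_j\ne z_j\}+\theta(e^B-1).$$

Together with the first assertion, this gives $|m-\mu|\le e^BD\mu$. Claim A.1 gives $\mathbb E[D\mid w^{i-1}]\le C\theta$. □

The next claim cancels these average errors. For a real number $F$, let $\bar F$ be its nearest point in $[3/4,5/4]$.

**Claim A.3 (A weight near one corrects the marginal).** *There is a function $F(y,z)$ with $\mathbb E[F\mid y]=1$ and*

$$\eta:=\mathbb E|F-\bar F|\le Ce^{-c/\kappa},$$

*such that the $z$-marginal of the signed measure $FR$ is within $2L\eta$ of $Q_b$ in $\ell^1$.*

*Proof.* Set $F_0=1$. For $i=1,\dots,L$, define

$$d_i(x)=\mathbb E\big[\bar F_{i-1}\big(\mu_i(x\mid w^{i-1})-m_i(x\mid y)\big)\ \big|\ w^{i-1}\big],$$

$$\xi_i=\frac{\sum_xG(z_i\mid y_i,x)\,d_i(x)}{p_i(z_i\mid y)},\qquad F_i=F_{i-1}+\xi_i.$$

Take $F=F_L$.

*Size of the weight.* Claim A.2 gives $|d_i|\le C\theta\mu_i$, and hence $|d_i|\le C\theta m_i$. So the numerator of $\xi_i$ vanishes wherever the denominator does, and $|\xi_i|\le C\theta$. Since $\sum_xd_i(x)=0$, we have $\mathbb E[\xi_i\mid\mathcal F_{i-1}]=0$. Thus $(F_i)$ is a martingale and $\mathbb E[F\mid y]=1$.

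By eq. (2), the conditional variances sum to at most $CL\theta^3$. Equation (3) then gives $R(|F-1|\ge u)\le2e^{-cu/\kappa}$ for $u\ge1/4$. Integrating over $u$ bounds $\eta=\mathbb E(|F-1|-1/4)_+$. This function of $F$ is convex, so also $\mathbb E|F_i-\bar F_i|\le\eta$ for every $i$.

*The marginal.* Let $\nu_i(w)=\mathbb E[F_i\mathbf 1\{w^i=w\}]$, so that $\nu_0=Q^0$. Abbreviate $\mathbf 1_w=\mathbf 1\{w^{i-1}=w\}$, $p_i=p_i(v\mid y)$ and $\Gamma_i=\Gamma_i(v\mid w)$. Because $y_i$ is part of $w^{i-1}$, the definition of $d_i$ gives

$$\begin{aligned}
\mathbb E\big[F_i\mathbf 1_w\mathbf 1\{z_i=v\}\big]
&=\mathbb E\big[\mathbf 1_w\big(F_{i-1}p_i+\bar F_{i-1}(\Gamma_i-p_i)\big)\big]\\
&=\nu_{i-1}(w)\Gamma_i+\mathbb E\big[\mathbf 1_w(F_{i-1}-\bar F_{i-1})(p_i-\Gamma_i)\big].
\end{aligned}$$

The absolute values of the last term sum over $(w,v)$ to at most $2\eta$. The kernel $\Gamma_i$ contracts $\ell^1$ and maps $Q^{i-1}$ to $Q^i$. Therefore

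$$\|\nu_i-Q^i\|_1\le\|\nu_{i-1}-Q^{i-1}\|_1+2\eta.$$

Summing over $i$ completes the proof. □

**Claim A.4 (Two candidates realize the weight).** *Let $y\sim Q_a$, and draw $z^1,z^2$ independently from $\widehat p(\cdot\mid y)$. Some randomized rule, depending on $(y,z^1,z^2)$, keeps a candidate whose law is within $CLe^{-c/\kappa}$ of $Q_b$ in total variation.*

*Proof.* We may assume that $\kappa$ is small, since otherwise the bound is trivial for large $C$. The proposals $p$ and $\widehat p$ have the same support. Put $H=p(z\mid y)/\widehat p(z\mid y)$ and $\mathcal G=\{|\log H|\le1/8\}$.

Under $R$, given $y$, the variables $\zeta_i=\widehat p_i(z_i\mid y)/p_i(z_i\mid y)-1$ are independent, centered and bounded by $2\delta$. By eq. (2), each has variance at most $8\theta\delta^2$. Thus $-\log H=\sum_i\log(1+\zeta_i)$ has terms bounded by $\delta$, with total mean and variance $O(L\theta\delta^2)$. Equation (3) gives $R(\mathcal G^c)\le Ce^{-c/\kappa}$. Exchanging $p$ and $\widehat p$ gives the same bound under $\widehat R$.

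Let $f=\bar FH$ on $\mathcal G$ and $f=1$ elsewhere. Then $1/2\le f\le3/2$, and

$$\eta':=\|f\widehat R-FR\|_1\le\eta+\tfrac54R(\mathcal G^c)+\widehat R(\mathcal G^c)\le Ce^{-c/\kappa}.$$

Keep $z^1$ with probability $\frac12\big(1+f(y,z^1)-f(y,z^2)\big)$, and otherwise keep $z^2$. Relative to $\widehat p(\cdot\mid y)$, the kept state has density

$$f(y,z)+1-f_*(y),\qquad f_*(y)=\sum_z\widehat p(z\mid y)f(y,z).$$

The $y$-marginal of $FR$ is $Q_a$, so $\mathbb E|1-f_*(y)|\le\eta'$. The kept law is therefore within $2\eta'+2L\eta$ of $Q_b$ in $\ell^1$. □

### A.2 From Selection Rules to State Classifiers

**Claim A.5 (The score need not see the parent).** *Let $(z^1,z^2)$ be any random pair of states. Suppose some rule, with arbitrary side information, keeps a member whose law $\nu$ satisfies $\mathrm{TV}(\nu,Q)\le\tau$. For every $\beta>0$, there is a score $s$ whose ranking law $P_s$ satisfies $\mathrm{TV}(P_s,Q)\le\tau+\beta$. This score is $4\beta$ times a sum of at most $(\log2)/(2\beta^2)$ binary classifiers.*

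*Proof.* Start from $s=0$. While some $\{0,1\}$-valued $f$ has $\mathbb E_{P_s}f-\mathbb E_Qf>\tau+\beta$, add $4\beta f$ to $s$. Consider

$$\Phi(s)=-\mathbb E_Qs-\mathbb E\log\frac{e^{-s(z^1)}+e^{-s(z^2)}}2,\qquad\Phi(0)=0.$$

Apply Hoeffding's lemma to the choice between the two candidates. It shows that each update raises $\Phi$ by at least

$$4\beta(\mathbb E_{P_s}f-\mathbb E_Qf)-2\beta^2\ge4\beta\tau+2\beta^2.$$

After $n$ updates, $0\le s\le4\beta n$. Retaining inside the logarithm only the candidate kept by the assumed rule gives

$$\Phi(s)\le\log2+\mathbb E_\nu s-\mathbb E_Qs\le\log2+4\beta n\tau.$$

Hence $2\beta^2n\le\log2$. When the procedure stops, $\mathrm{TV}(P_s,Q)\le\tau+\beta$. □

*Proof of Theorem 1.* Set $\alpha_1=1-\alpha_{T-1}=\varepsilon/(8L)$. Between these points, space $\log\frac\alpha{1-\alpha}$ evenly, with increments at most

$$\theta_*=\gamma\min\big\{(L\Lambda)^{-1/3},\ \Lambda^{-1},\ (\delta^2L\Lambda)^{-1}\big\},\qquad\gamma\le1/4.$$

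This takes $T\le2\Lambda/\theta_*+3$ steps, as required. We first bound the error of each step when its parent has the forward law.

Every interior step has $\kappa\le4\gamma/\Lambda\le1/2$, and $T\le5L\Lambda^2/\gamma$. By Claim A.4, the interior errors sum to at most $C\gamma^{-1}L^2\Lambda^2e^{-c\Lambda/(4\gamma)}$. Since $\Lambda\ge2$ and $L,\Lambda^2,4/\varepsilon\le e^\Lambda$, this is at most $\varepsilon/4$ for small $\gamma=\gamma(B)$.

At the two end steps, keep the first candidate. After the first step, both its law and $Q_{\alpha_1}$ dominate $(1-\alpha_1)^L\pi^{\otimes L}$, so the error is at most $\varepsilon/8$. In the last step, a token changes with probability at most $\alpha_1$ under the true transition, and at most $e^\delta\alpha_1\le2\alpha_1$ under the proposal. That error is at most $3\varepsilon/8$.

Now build the scores in sampling order. Each rule above defines a Markov kernel. Applying it to the gate's actual parent law therefore adds at most the preceding Mirror Gap to its error. Claim A.5, with $\beta=\varepsilon/(4T)$, replaces the rule by a ranking at a further loss of $\beta$. By induction, every gap is at most $\varepsilon/4+\varepsilon/2+T\beta=\varepsilon$. Each score uses at most $8(\log2)T^2/\varepsilon^2\le6T^2/\varepsilon^2$ classifiers. □

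## B LOWER BOUNDS

**Setting.** Let $L$ be even, $\mathcal V=\{\pm1\}$, and

$$q_\rho(x)=\prod_{i=1}^{L/2}\frac{1+\rho x_{2i-1}x_{2i}}4.$$

Fix $B>0$ and take $\rho=\tanh(B/4)$. Under any tilt the pairs remain independent. Changing a token's partner changes its conditional probabilities by a factor of at most $(\frac{1+\rho}{1-\rho})^2=e^B$. Thus $q_\rho$ is $B$-local. The denoiser is exact unless stated otherwise, and constants depend only on $B$.

### B.1 Arbitrary Search

**Theorem 2 (Formal statement).** *The following hold for every grid and every search sampler of cost $N$. Parts 1–3 hold under either noise.*

1. ***Final state.*** *For $q_\rho$, if $\mathrm{TV}(Q_1,P_1)\le1/2$, then $N\ge cL^{1/3}$. Without selection, $T\ge c\sqrt L$.*
2. ***Path.*** *For $q_\rho$, if $\mathrm{TV}(\mathbf Q,\mathbf P)\le1/2$, then $N\ge c\sqrt L$.*
3. ***Denoiser error.*** *For uniform data and each $\delta\le1$, there is a $\delta$-accurate denoiser for which $\mathrm{TV}(Q_1,P_1)\le1/2$ forces $N\ge c\delta^2L$.*
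4. ***Hard constraints.*** *For $\rho=1$ and masked noise, with each pair denoised separately, $\mathrm{TV}(Q_1,P_1)\le1/2$ forces $N\ge c\sqrt L$.*

**Proof notation.** Call $\sum\sqrt{QP}$ the affinity of $Q$ and $P$, and let $\mathcal D(Q,P)=-2\log\sum\sqrt{QP}$. This Rényi divergence adds over products and satisfies $\mathrm{TV}^2\le\mathcal D\le D_{\rm KL}$.

**Claim B.1 (Search pays for the ungated gap).** *If $\mathrm{TV}(Q_1,P_1)\le1/2$, then $\mathcal D(Q_1,U_1)\le6N$. The same holds for path laws.*

*Proof.* Let $n=\lfloor4N\rfloor$. Suppose the sampler returns a path $\omega$ within $n$ calls. Then some calls $n_1<\dots<n_T\le n$ produced the successive transitions of $\omega$. For fixed indices, conditioning on the history before each call bounds the probability of this event by $\mathbf U(\omega)$. So $\omega$ is returned within $n$ calls with probability at most $\binom nT\mathbf U(\omega)$. Summing over paths gives the corresponding bound for final states.

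More than $n$ calls occur with probability at most $1/4$. In either case, therefore,

$$\frac12\le\sum\min(Q,P)\le\frac14+\binom nT^{1/2}\sum\sqrt{QU}.$$

Hence $\mathcal D(Q,U)\le\log\binom nT+\log16\le(4N+4)\log2\le6N$. □

**Claim B.2 (Ungated errors on any grid).** *For $q_\rho$ under either noise,*

$$\mathcal D(Q_1,U_1)\ge\frac{\rho^2(1-\rho^2)^2L}{8T^2},\qquad\mathcal D(\mathbf Q,\mathbf U)\ge\frac{\rho^2L}{32T}.$$

*Proof.* Pairs evolve independently under both laws. It suffices to show two facts about one pair: its final correlation falls short of $\rho$ by at least $\rho(1-\rho^2)/T$, and its path divergence is at least $\rho^2/(16T)$. Here correlation means $\mathbb E[z_1z_2]$, and total variation is at least half the shortfall.

*Masked noise.* Reveal times have the same law under $\mathbf Q$ and $\mathbf U$. The two tokens are revealed together with probability $\chi=\sum_k(\alpha_k-\alpha_{k-1})^2\ge1/T$. The sampler then draws them independently, and otherwise it is exact. The shortfall is $\rho\chi$. The path affinity is

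$$1-\chi+\tfrac\chi2\big(\sqrt{1+\rho}+\sqrt{1-\rho}\big)\le1-\chi\rho^2/8.$$

*Uniform noise.* For a step from $a$ to $b$, put $r=a/b$, $A=\rho a^2$ and $\Delta=\rho(b^2-a^2)$. The forward correlations before and after the step are $A$ and $A+\Delta$. With $s=y_1y_2$ and $\sigma_l=y_lz_l$, the true reverse kernel is

$$\frac{\big(1+(A+\Delta)s\sigma_1\sigma_2\big)(1+r\sigma_1)(1+r\sigma_2)}{4(1+As)}. \tag{4}$$

Under the product of its marginals,

$$\mathbb E[z_1z_2\mid y]=su_s,\qquad u_s=r^2\Big(\frac{1+(A+\Delta)s}{1+As}\Big)^2.$$

The sampler thus maps a correlation $t$ to $\psi(t)=\frac{1+t}2u_+-\frac{1-t}2u_-$. Since $r^2=A/(A+\Delta)$,

$$\psi(A)=r^2\Big(A+2\Delta-\frac{A\Delta^2}{1-A^2}\Big)\le A+\Delta-\frac{\Delta^2}{\rho b^2},$$

$$\psi'=\frac{u_++u_-}2\ge\sqrt{u_+u_-}=\frac{a^2}{b^2}\cdot\frac{1-\rho^2b^4}{1-\rho^2a^4}.$$

This step adds at least $\Delta^2/(\rho b^2)$ to the shortfall. The slope bounds for the later steps telescope to at least $b^2(1-\rho^2)$. The values of $\Delta$ sum to $\rho$, so $\sum\Delta^2\ge\rho^2/T$. The final shortfall is therefore at least $\rho(1-\rho^2)/T$.

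For paths, arrange the square roots of eq. (4) in a $2\times2$ matrix. It has Frobenius norm one, and its determinant has magnitude $\Delta/(2(1+As))\ge\Delta/4$. The affinity of eq. (4) with any product law is at most the top singular value, hence at most $(1-\Delta^2/16)^{1/2}$. This holds for every parent. Multiplying over steps gives path divergence at least $\sum\Delta^2/16\ge\rho^2/(16T)$. □

*Proof of Theorem 2.* For part 1, the two claims give $N\ge cL/T^2$, and we have $N\ge T$. Without selection, $\mathrm{TV}\le1/2$ implies $\mathcal D\le\log4$, so $T\ge c\sqrt L$. Part 2 follows from $N\ge cL/T$ and $N\ge T$.

For part 3, use the exact denoiser of the product law $q'(x)\propto\prod_ie^{\delta x_i/2}$. It is $\delta$-accurate for uniform data, and the ungated sampler outputs $q'$ exactly. Claim B.1 gives $6N\ge L\tanh^2(\delta/2)/4$.

For part 4, the squared final affinity of one pair is $1-\chi/2$. Hence $6N\ge L/(4T)$. □

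A ranking gate satisfies $\mathbf P\le2^T\mathbf U$. Claim B.2 therefore also gives $D_{\rm KL}(\mathbf Q\|\mathbf P)\ge\rho^2L/(32T)-T\log2$, which is the pathwise bound quoted in Section 4.1.

### B.2 Pass/Fail Gates

**Theorem 3 (Formal statement).** *For $q_\rho$ under masked noise, any pass/fail gate with $\mathrm{TV}(Q_{\alpha_k},P_{\alpha_k})\le1/L$ for all $k$ has cost $N\ge c\sqrt L/\log L$.*

*Proof.* Assume $N\le L$. Choose a step with $b\ge1/2$ and $h=b-a\ge1/(2T)$. Its acceptance probability $Z(y)=\sum_zp(z\mid y)g(z)$ satisfies $\mathbb E_{P_a}[1/Z]\le N\le L$. The expected KL divergence of the gated transition from its proposal is

$$I=\mathbb E_{P_b}\log g-\mathbb E_{P_a}\log Z.$$

Write $P_ap$ and $Q_ap$ for the laws after one ungated step from $P_a$ and $Q_a$.

*Upper bound on $I$.* Let $\phi=\log(g+L^{-2})$. By Jensen's inequality,

$$\log Z\ge\log(Z+L^{-2})-\frac1{L^2Z}\ge\mathbb E_p[\phi\mid y]-\frac1{L^2Z}.$$

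Since $\log g\le\phi$, it follows that

$$I\le\log(1+L^2)\,\mathrm{TV}(P_b,P_ap)+1/L.$$

Moreover, $\mathrm{TV}(P_b,P_ap)\le2/L+\mathrm{TV}(Q_b,Q_ap)$. The last two laws are products over pairs. For one pair they differ only on the four fully revealed states, by $\rho h^2/4$ each. These states have $Q_b$-probability at least $(1-\rho)/16$, so the pair's $\chi^2$ divergence is at most $Ch^4$. Additivity of KL and Pinsker's inequality give $\mathrm{TV}(Q_b,Q_ap)\le C\sqrt Lh^2$. Thus

$$I\le C\big(\sqrt Lh^2+1/L\big)\log L. \tag{5}$$

*Lower bound on $I$.* Let $W(z)$ be the sum of $z_{2i-1}z_{2i}-\rho$ over fully revealed pairs. It is bounded by $L$ and has mean zero under $Q_a$ and $Q_b$. The increment $X=W(z)-W(y)$ therefore has mean at least $-4$ under the gate.

The proposal reveals each masked token with probability $r=h/(1-a)$. Suppose $y$ has $n_1$ masked tokens and $n_2$ fully masked pairs. Given $y$, the pairs contribute independent terms to $X$, each bounded by 2. Their means sum to $-\rho r^2n_2$, and their second moments sum to at most $4rn_1$. For $0\le t\le1/2$, the bound $e^u\le1+u+u^2$ on $[-1,1]$ gives

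$$\log\mathbb E_p[e^{tX}\mid y]\le-t\rho r^2n_2+4t^2rn_1.$$

Under $Q_a$, the means of $r^2n_2$ and $rn_1$ are $Lh^2/2$ and $Lh$. Under $P_a$, each differs by at most one. The variational formula for KL, with $t=\rho h/16$, yields

$$I\ge-4t+t\rho(Lh^2/2-1)-4t^2(Lh+1)\ge\rho^2Lh^3/64-h. \tag{6}$$

If $h\ge L^{-1/2}$, both $h$ and $1/L$ are at most $\sqrt Lh^2$. Equations (5) and (6) then give $h\le C\log L/\sqrt L$. This bound also holds when $h<L^{-1/2}$. Finally, $N\ge T\ge1/(2h)$. □

## C EXAMPLES OF LOCAL DISTRIBUTIONS

By averaging and continuity, it suffices to check Definition 1 for positive tilts, comparing the two conditions $x_j=u$ and $x_j=u'$.

**Markov chains.** Let $q(x)\propto\prod_i\phi_i(x_i)\prod_i\psi_i(x_i,x_{i+1})$, with $\phi_i>0$ and $e^{-\beta}\le\psi_i\le1$. Every positive tilt is a Markov chain in either direction, and any two rows of one transition matrix are within a factor $e^{2\beta}$. Each transition therefore contracts total variation by $\tau=1-e^{-2\beta}$. Changing $x_j$ moves the law of the neighbor of $i$ on the side of $j$ by at most $\tau^{|i-j|-1}$. One more transition shows that we may take $J_{ij}=(e^{2\beta}-1)\tau^{|i-j|-1}$. Hence $B\le2e^{4\beta}$.

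**Hidden variables.** Pass each token of a $B$-local law through its own channel, and discard output symbols that never occur. A tilt of the output induces a tilt of the hidden law. Conditioning on output $j$ changes only the $j$th factor of that tilt. Each marginal at output $i$ is a fixed nonnegative combination of the hidden marginals at $i$. The output is thus $B$-local, which covers hidden Markov chains.

**Pairwise models.** Let $q(x)\propto\exp\big(\sum_i\phi_i(x_i)+\sum_{i<l}\phi_{il}(x_i,x_l)\big)$. Suppose the symmetric matrix $A_{il}=\|\phi_{il}\|_\infty$ has row sums at most $\beta<1$. Under any positive tilt, changing $x_l$ moves the full conditional at $i$ by at most $A_{il}$ in total variation, and its logarithm by at most $4A_{il}$.

We use the comparison argument of Dobrushin (1970). Couple two Gibbs samplers, with $x_j$ pinned to $u$ and $u'$, optimally at each update. At stationarity, the vector $r$ of disagreement probabilities satisfies $r\le Ar+e_j$, so $r\le(I-A)^{-1}e_j$. Each full conditional probability varies by a factor of at most $e^{4\beta}$ overall. Averaging it under the coupling shows that we may take $J=4e^{4\beta}A(I-A)^{-1}$. Hence $B\le4e^{4\beta}\beta/(1-\beta)$.
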